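# A SHORT PROOF OF MEAN SQUARE CONVERGENCE FOR ADAPTIVE FILTERS WITH NON-SYMMETRIC MATRIX STEP-SIZES

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rupp stated three theorems on the mean square convergence of normalized gradient filters whose step-size is a non-symmetric matrix. We treat all three with one energy identity and one application of the Cauchy–Schwarz inequality. The third theorem follows with twice its step-size range. The first two contain a free weighting matrix and are false in their stated generality, as a two-tap QPSK example shows. We prove them under the moment factorization on which their original derivation relies. We also prove a corrected bound that needs no factorization. It covers all six algorithms of the original paper, with their original step-size ranges, for white and colored inputs.**

## I. Introduction

A matrix step-size can accelerate an LMS filter, but once the matrix is non-symmetric it is no longer clear in which norm the error should decrease. Rupp [1] proposed three norms, called Methods A, B and C, and derived a mean square convergence theorem from each. His argument presupposes a steady state and reads the step-size bound off the resulting error formula. The stronger property of $l_2$-stability, discussed in [1], [2], is not our subject.

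Weighted energy relations are standard for normalized filters [3], [4]. The closest rigorous result we know is the contraction criterion of Lorenz, Rose and Schöpfer for the Kaczmarz method with mismatched adjoint [5, Lemma 2.1 and Remark 2.6]. Our Theorem 2.1 is essentially that criterion in Rupp's norm. For regressors that are coordinate vectors, the filter is related to the random coordinate iterations of [6]. Our Lemma 2.1 is classical Perron–Frobenius theory for cones [7, Ch. 1], and we include its standard proof. The step that we have not seen elsewhere is to build the norm from the error's own second moment matrix.

A plant $\mathbf w_o\in\mathbb C^M$ is observed through $d_k=\mathbf x_k^H\mathbf w_o+v_k$ and estimated by

$$\hat{\mathbf w}_k=\hat{\mathbf w}_{k-1}+2\mu_k\mathbf G\mathbf x_k(d_k-\mathbf x_k^H\hat{\mathbf w}_{k-1})$$

from a fixed initial value. The error $\tilde{\mathbf w}_k=\mathbf w_o-\hat{\mathbf w}_k$ obeys

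$$\tilde{\mathbf w}_k=\mathbf A_k\tilde{\mathbf w}_{k-1}-2\mu_k\mathbf G\mathbf x_kv_k,\qquad \mathbf A_k=\mathbf I-2\mu_k\mathbf G\mathbf x_k\mathbf x_k^H. \tag{1}$$

All normalizations in [1] have the form

$$\mu_k=\alpha\bar\mu_k,\qquad \bar\mu_k=\frac1{\mathbf x_k^H\mathbf G^H\mathbf P\mathbf G\mathbf x_k},\qquad \mathbf P>0. \tag{2}$$

Methods A, B and C take $\mathbf P=\mathbf F^H\mathbf F$, $\mathbf P=\mathbf F+\mathbf F^H$ and $\mathbf P=\mathbf G^{-1}+\mathbf G^{-H}$, respectively, where $\mathbf F$ is a free matrix. We set $\bar\mu_k=0$ if $\mathbf x_k=\mathbf 0$. We take $\mathbf G$ invertible, as the hypotheses of all three theorems imply.

We work under the independence assumption. The $\mathbf x_k$ are i.i.d. with $\mathbf R=\mathbb E[\mathbf x_k\mathbf x_k^H]>0$. The noise is white, has zero mean and variance $\sigma_v^2$, and is independent of the regressors. If $\sigma_v^2>0$ we also need $\mathbb E[\bar\mu_k]<\infty$, since otherwise $\mathbb E\|\tilde{\mathbf w}_1\|^2$ is already infinite.

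*Convergence in the mean square sense* means that $\mathbf K_k=\mathbb E[\tilde{\mathbf w}_k\tilde{\mathbf w}_k^H]$ tends geometrically to a finite limit that is independent of $\tilde{\mathbf w}_0$ and vanishes for $\sigma_v^2=0$.

Write $\mathbf X_s=\frac12(\mathbf X+\mathbf X^H)$ and, for $\mathbf Y>0$,

$$\ell(\mathbf X,\mathbf Y)=\min_{\mathbf w\ne\mathbf 0}\frac{\Re\{\mathbf w^H\mathbf Y\mathbf X\mathbf w\}}{\mathbf w^H\mathbf Y\mathbf w}. \tag{3}$$

We refer to Theorems 2.1–2.3 of [1] as Theorems A, B and C. They assert convergence under the following conditions:

$$\text{A, B:}\qquad 0<\alpha<\ell(\mathbf G^H\mathbf P,\mathbf R), \tag{4}$$

$$\text{C:}\qquad \mathbf G_s\text{ definite},\qquad 0<\alpha<\tfrac12+\tfrac12\ell(\mathbf G^H\mathbf G^{-1},\mathbf R). \tag{5}$$

Here $\ell$ is the minimum of the quotient in [1, (21)], which the quantity $\bar\lambda_{\min}$ of [1] is introduced to bound. The displayed formulas for $\bar\lambda_{\min}$ in [1] agree with $\ell$ for $\mathbf R=\mathbf I$. For other $\mathbf R$ they cannot be taken literally (Section II-E).

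We prove Theorem C in full. Theorems A and B cannot be proved as stated, because they fail even for $\mathbf R=\mathbf I$. The step from (5) to (20) in [1] replaces

$$\mathbf S=\mathbb E[\bar\mu_k\mathbf x_k\mathbf x_k^H] \tag{6}$$

by $\mathbb E[\bar\mu_k]\mathbf R$, which independence over time does not justify. We prove Theorems A and B whenever this factorization holds, and give a replacement that holds without it.

## II. Stability Analysis

### A. One Energy Relation

By (1) and the independence assumption,

$$\mathbf K_k=\mathcal T(\mathbf K_{k-1})+\mathbf N,\qquad \mathcal T(\mathbf K)=\mathbb E[\mathbf A_k\mathbf K\mathbf A_k^H], \tag{7}$$

where $\mathbf N=\mathbb E[4\mu_k^2|v_k|^2\mathbf G\mathbf x_k\mathbf x_k^H\mathbf G^H]$. These expectations are finite under our assumptions because $\mu_k\|\mathbf x_k\|^2$ is bounded. The linear map $\mathcal T$ acts on Hermitian matrices and preserves positive semidefiniteness. If its spectral radius $\rho$ is below one, then $\mathbf K_k$ tends geometrically to $\sum_{i\ge0}\mathcal T^i(\mathbf N)$, and the filter converges.

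Drop the time index and put $\mathbf z=\mathbf G\mathbf x$. Multiplying out $\mathbf A\mathbf K\mathbf A^H$ gives the energy lost in one noiseless step, measured with a weight $\mathbf W\ge0$:

$$\begin{aligned}\Delta(\mathbf W,\mathbf K)&=\operatorname{tr}\big(\mathbf W[\mathbf K-\mathcal T(\mathbf K)]\big)\\&=4\,\mathbb E\big[\mu\,\Re\{\mathbf z^H\mathbf W\mathbf K\mathbf x\}-\mu^2(\mathbf z^H\mathbf W\mathbf z)(\mathbf x^H\mathbf K\mathbf x)\big].\end{aligned} \tag{8}$$

The following lemma allows the weight to depend on $\mathbf K$.

**Lemma 2.1:** *If for every nonzero $\mathbf K\ge0$ there is a $\mathbf W\ge0$ with $\Delta(\mathbf W,\mathbf K)>0$, then the filter converges in the mean square sense.*

*Proof:* Suppose $\rho\ge1$. A Hermitian $\mathbf X$ of spectral norm at most one satisfies $-\mathcal T^k(\mathbf I)\le\mathcal T^k(\mathbf X)\le\mathcal T^k(\mathbf I)$. Hence $\rho^k\le\|\mathcal T^k\|\le\operatorname{tr}\mathcal T^k(\mathbf I)$. For $0<t<1/\rho$ let

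$$\mathbf X_t=\sum_{k\ge0}t^k\mathcal T^k(\mathbf I)=\mathbf I+t\,\mathcal T(\mathbf X_t).$$

As $t\uparrow1/\rho$ we have $\operatorname{tr}\mathbf X_t\to\infty$. A limit point $\mathbf K\ge0$ of $\mathbf X_t/\operatorname{tr}\mathbf X_t$ therefore has trace one and satisfies $\mathcal T(\mathbf K)=\rho\mathbf K$. Then $\Delta(\mathbf W,\mathbf K)=(1-\rho)\operatorname{tr}(\mathbf W\mathbf K)\le0$ for every $\mathbf W\ge0$, a contradiction. ∎

### B. Methods A and B

*The fixed weight.* Take $\mathbf W=\mathbf P$. Since $\mu\,\mathbf z^H\mathbf P\mathbf z=\alpha$ for $\mathbf x\ne\mathbf 0$, relation (8) gives

$$\Delta(\mathbf P,\mathbf w\mathbf w^H)=4\alpha\big[\Re\{\mathbf w^H\mathbf S\mathbf G^H\mathbf P\mathbf w\}-\alpha\,\mathbf w^H\mathbf S\mathbf w\big].$$

We have $\mathbf S>0$ because $\mathbf R>0$. The right side is thus positive for all $\mathbf w\ne\mathbf 0$ if $0<\alpha<\ell(\mathbf G^H\mathbf P,\mathbf S)$. Every $\mathbf K\ge0$ is a sum of matrices $\mathbf w\mathbf w^H$, so Lemma 2.1 applies. As (3) is unchanged by scaling $\mathbf Y$, we have proved the following.

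**Theorem 2.1:** *For every $\mathbf P>0$, the filter (1), (2) converges in the mean square sense if*

$$0<\alpha<\ell(\mathbf G^H\mathbf P,\mathbf S).$$

*In particular, Theorems A and B hold whenever $\mathbf S$ is a multiple of $\mathbf R$.*

*The adapted weight.* A second choice removes the input statistics from the bound. Given a nonzero $\mathbf K\ge0$, take

$$\mathbf W=\mathbf G^{-H}\mathbf K\mathbf G^{-1},\qquad \mathbf y=\mathbf W\mathbf z.$$

Then $\mathbf K\mathbf x=\mathbf G^H\mathbf y$ and $\mathbf x^H\mathbf K\mathbf x=\mathbf z^H\mathbf W\mathbf z=\mathbf z^H\mathbf y$. By the Cauchy–Schwarz inequality, $|\mathbf z^H\mathbf y|^2\le(\mathbf z^H\mathbf P\mathbf z)(\mathbf y^H\mathbf P^{-1}\mathbf y)$. Thus (8) becomes

$$\begin{aligned}\Delta(\mathbf W,\mathbf K)&=4\,\mathbb E\big[\mu\,\mathbf y^H\mathbf G_s\mathbf y-\mu^2|\mathbf z^H\mathbf y|^2\big]\\&\ge4\,\mathbb E\big[\mu\,\mathbf y^H(\mathbf G_s-\alpha\mathbf P^{-1})\mathbf y\big].\end{aligned} \tag{9}$$

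Since $\mathbf R>0$, the event $\mathbf K\mathbf x\ne\mathbf 0$ has positive probability, and on it $\mu>0$ and $\mathbf y\ne\mathbf 0$. So (9) is positive if $\mathbf G_s>\alpha\mathbf P^{-1}$. This condition says that $\alpha$ lies below all eigenvalues of $\mathbf P^{1/2}\mathbf G_s\mathbf P^{1/2}$, which are those of $\mathbf P\mathbf G_s$. Lemma 2.1 now gives our main result.

**Theorem 2.2:** *For every $\mathbf P>0$ and every input distribution admitted in Section I, the filter (1), (2) converges in the mean square sense if*

$$0<\alpha<\lambda_{\min}(\mathbf P\mathbf G_s). \tag{10}$$

For $\mathbf R=\mathbf I$, the bound (4) is $\lambda_{\min}((\mathbf P\mathbf G)_s)$. The correction therefore consists in taking the Hermitian part before multiplying by $\mathbf P$.

### C. Method C

Let $\mathbf G_s>0$ and $\mathbf P=\mathbf G^{-1}+\mathbf G^{-H}=2\mathbf G^{-1}\mathbf G_s\mathbf G^{-H}>0$. With $\mathbf C=\mathbf G^H\mathbf G^{-1}$ we have

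$$\mathbf G^H\mathbf P\mathbf G=\mathbf G+\mathbf G^H,\qquad \mathbf G_s\mathbf P=\mathbf I+\tfrac12(\mathbf C+\mathbf C^{-1}).$$

Let $\mathbf C\mathbf w=c\mathbf w$ with $\mathbf w=\mathbf G\mathbf u\ne\mathbf 0$. Then $\mathbf u^H\mathbf G^H\mathbf u=c\,\mathbf u^H\mathbf G\mathbf u$. These two quadratic forms are nonzero complex conjugates, so $|c|=1$. The eigenvalues of $\mathbf G_s\mathbf P$, and hence of $\mathbf P\mathbf G_s$, are therefore the numbers $1+\Re\{c\}$. Inserting $\mathbf w$ into (3) shows that $\Re\{c\}\ge\ell(\mathbf C,\mathbf Y)$. Consequently

$$\lambda_{\min}(\mathbf P\mathbf G_s)\ge1+\ell(\mathbf C,\mathbf Y)\qquad\text{for every }\mathbf Y>0. \tag{11}$$

If $\mathbf G_s<0$, replace $\mathbf G$ by $-\mathbf G$, which changes neither $\mu_k\mathbf G$ nor $\mathbf C$. Theorem 2.2 and (11) with $\mathbf Y=\mathbf R$ now give Theorem C with twice the range (5).

**Theorem 2.3:** *Let $\mathbf G+\mathbf G^H$ be positive or negative definite, and let $\mu_k=\alpha/(\mathbf x_k^H[\mathbf G+\mathbf G^H]\mathbf x_k)$. The filter converges in the mean square sense if*

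$$0<\alpha<1+\ell(\mathbf G^H\mathbf G^{-1},\mathbf R).$$

### D. Consequences

The convergence proofs are now complete. We next check that the corrected bound (10) loses nothing for the six algorithms in [1, Table I], whose bounds come from (4) and (5) at $\mathbf R=\mathbf I$.

Put $m(\mathbf X)=\lambda_{\min}(\mathbf X_s)$. For $\mathbf P=\mathbf F^H\mathbf F$, the bound (4) is then $m(\mathbf P\mathbf G)$ and the bound (10) is $m(\mathbf F\mathbf G\mathbf F^H)$. Write $\mathbf G=\mathbf U\mathbf D$ with $\mathbf U$ unitary and $\mathbf D>0$. The two bounds compare as follows, where rows 2 and 5 use (11) with $\mathbf Y=\mathbf I$.

| Alg. | $\mathbf P$ | Bound from [1] | Bound (10) |
|---|---|---|---|
| 1 | $\mathbf I$ | $m(\mathbf G)$ | the same |
| 2 | $\mathbf G^{-1}+\mathbf G^{-H}$ | $\frac12+\frac12m(\mathbf C)$ | $\ge1+m(\mathbf C)$ |
| 3 | $\mathbf G^{-H}\mathbf G^{-1}$ | $m(\mathbf G^{-1})$ | the same |
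| 4 | $\mathbf G\mathbf G^H$ | $m(\mathbf U\mathbf D^3)$ | $m(\mathbf D^2\mathbf U\mathbf D)$ |
| 5 | $\mathbf G^{-1}+\mathbf G^{-H}$ | $1+m(\mathbf C)$ | $\ge1+m(\mathbf C)$ |
| 6 | $(\mathbf G^H\mathbf G)^{-2}$ | $m(\mathbf D^{-4}\mathbf U\mathbf D)$ | $m(\mathbf D^{-2}\mathbf U\mathbf D^{-1})$ |

Only rows 4 and 6 need a further argument. For any $\mathbf X$, the number $m(\mathbf D\mathbf X\mathbf D)$ is an eigenvalue of $\mathbf D^2\mathbf X_s$. A corresponding unit eigenvector $\mathbf w$ gives

$$2m(\mathbf D\mathbf X\mathbf D)=\Re\{\mathbf w^H\mathbf D^2\mathbf X\mathbf w\}+\Re\{\mathbf w^H\mathbf X\mathbf D^2\mathbf w\}\ge m(\mathbf D^2\mathbf X)+m(\mathbf X\mathbf D^2).$$

Fix an integer $n$. Taking $\mathbf X=\mathbf D^{i-1}\mathbf U\mathbf D^{n-i-1}$ shows that $m_i=m(\mathbf D^i\mathbf U\mathbf D^{n-i})$ is concave in $i\in\mathbb Z$. Also $m_0=m_n$, since $\mathbf U\mathbf D^n$ and $\mathbf D^n\mathbf U$ are unitarily similar. For $n=3$ this gives $m_2\ge m_0$, which settles row 4. For $n=-3$ it gives $m_{-2}\ge m_{-3}\ge m_{-4}$, which settles row 6.

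**Corollary 2.1:** *Each of the six algorithms converges in the mean square sense throughout the range that (4) or (5) assigns to it for $\mathbf R=\mathbf I$. This holds for every admitted input distribution, white or not.*

### E. Validation

Three exact calculations show the limits of these results. We take $v_k=0$, since by (7) noise can only increase $\mathbf K_k$.

*Theorems A and B fail for general $\mathbf F$.* Let $M=2$ and let the entries of $\mathbf x_k$ be independent, uniform QPSK symbols of unit modulus, so that $\mathbf R=\mathbf I$. Take

$$\mathbf G=\begin{pmatrix}7&-13\\-2&4\end{pmatrix},\qquad \mathbf P=\begin{pmatrix}1&3\\3&10\end{pmatrix},\qquad \mathbf P\mathbf G=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$

This $\mathbf P>0$ arises from $\mathbf F=\mathbf P^{1/2}$ in Method A and from $\mathbf F=\mathbf P/2$ in Method B. As $(\mathbf P\mathbf G)_s=\mathbf I$, both theorems claim convergence for $0<\alpha<1$.

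For $\mathbf u=(1,1)^T$ we have $\mathbf G\mathbf u=(-6,2)^T$, $\mathbf u^H\mathbf G\mathbf u=-4$ and $\mathbf u^H\mathbf G^H\mathbf P\mathbf G\mathbf u=4$. With probability $1/4$ the two entries of $\mathbf x_k$ coincide. In that case

$$\mathbf A_k=\mathbf I-\tfrac\alpha2\mathbf G\mathbf u\mathbf u^H,\qquad \mathbf A_k\mathbf G\mathbf u=(1+2\alpha)\mathbf G\mathbf u.$$

Start from $\tilde{\mathbf w}_0=\mathbf G\mathbf u$ and keep only the event that this happens in each of the first $k$ steps. Then

$$\mathbb E\|\tilde{\mathbf w}_k\|^2\ge40\left(\frac{(1+2\alpha)^2}{4}\right)^k,$$

which diverges for every $\alpha>1/2$.

*The displayed Rayleigh bounds require $\mathbf R=\mathbf I$.* The displays in [1] use $\lambda_{\min}(\mathbf R^{1/2}\mathbf X_s\mathbf R^{H/2})$ in place of $\ell(\mathbf X,\mathbf R)$. This number scales with the input power, whereas $\mathbf A_k$ does not. Take $M=1$, $G=1$ and $|x_k|=2$. The displays would admit $\alpha=9/4$ both in Methods A and B with $P=1$ and in Method C. The error is then multiplied at every step by $-7/2$ and by $-5/4$, respectively.

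*Theorem 2.3 is sharp for one tap.* For $M=1$, Method C multiplies the error by $1-\alpha G/\Re\{G\}$ whenever $x_k\ne0$. This factor has modulus below one exactly when $0<\alpha<1+\Re\{G^*/G\}$.

## III. Conclusion

With the weight $\mathbf G^{-H}\mathbf K\mathbf G^{-1}$, mean square convergence reduces to the single estimate (9). No steady state has to be assumed, no moment has to be factorized, and one calculation serves all three methods. This proves Rupp's Theorem C and the step-size ranges of all six of his algorithms. His Theorems A and B are false for arbitrary $\mathbf F$. They become true if $\mathbf R$ is replaced by $\mathbf S$, or if their bound is replaced by $\lambda_{\min}(\mathbf P\mathbf G_s)$.
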